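# THE LENGTH OF THE PATH FOLLOWED IN STRONGLY MONOTONE STATIONARY POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto's algorithm joins a starting point $w$ of a polytope $\Omega\subseteq R^n$ to a stationary point $\hat x$ of $f(x)=Dx+c$ by a polygonal path, which may have exponentially many segments. We ask how much longer this path is than the segment from $w$ to $\hat x$. Let $D$ be positive definite, not necessarily symmetric, with numerical range in the sector $|\arg z|\le\omega<\pi/2$, and measure lengths in the norm $(x\cdot Dx)^{1/2}$. For $w$ in the relative interior of $\Omega$ we prove that the ratio of the two lengths is at most $C_\omega(n\log 2\alpha+\log\rho)^{1/2+\omega/\pi}$. Here $\alpha$ is the asymmetry of $\Omega$ about $w$, and $\rho$ is the ratio of the initial residual to the initial error. On every $n$-dimensional polytope and from every interior starting point, a suitable $f$ attains this power of $n$. For symmetric $D$ and $n\ge4$ the bound has the exact worst-case order in all three parameters.

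## 1. Introduction

Let $\Omega$ be a polytope in $R^n$ and let $f(x)=Dx+c$. A point $\hat x\in\Omega$ is a stationary point of $f$ on $\Omega$ when

(1.1) $\quad f(\hat x)\cdot(x-\hat x)\ge0$ for all $x\in\Omega$.

Yamamoto [14] computes such a point from an arbitrary $w\in\Omega$ by following a polygonal path through the joins of $w$ with the faces of $\Omega$. His Remark (vii) suggests that the method profits from a good guess $w$. The number of segments can be exponential: for symmetric positive definite $D$ and a cross-polytope centered at $w$ the path is a Lasso path, for which Mairal and Yu [8] gave exponential examples (see also Gärtner, Jaggi and Maria [5]). A geometric question remains. If $w$ is close to $\hat x$, is the path short?

Lengths have been studied for other curves of optimization. Steepest descent curves of convex functions, and more generally self-contracted curves, have length at most their diameter times a constant depending on the dimension. See Manselli and Pucci [9], Daniilidis et al. [4] and Gupta, Balakrishnan and Ramdas [6]. Regularization paths are closer to our subject and behave worse. Torralba [13] found a convex function on the plane whose Tikhonov path is bounded and has infinite length, and Bolte and Pauwels [3] made the function smooth. To our knowledge no bound in terms of the dimension has been given for Yamamoto's path, even when $D=I$ and $\Omega$ is symmetric about $w$.

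We assume that $x\cdot Dx>0$ for $x\ne0$, so that $\hat x$ is unique, and that $w\ne\hat x$. Let $\|x\|=(x\cdot Dx)^{1/2}$, let $\|\cdot\|_*$ be the dual norm, and let $\Lambda$ be the length of the path in the norm $\|\cdot\|$. We say that $D$ has *angle at most* $\omega\in[0,\pi/2)$ if

(1.2) $\quad |u\cdot Dv-v\cdot Du|\le2\tan\omega\,\|u\|\,\|v\|$ for all $u,v\in R^n$.

This is the angle-boundedness of Amann [1]. Every positive definite matrix satisfies it for some $\omega$, and $\omega=0$ means symmetry. Put

(1.3) $\quad\alpha=\inf\{a\ge1: w-\Omega\subseteq a(\Omega-w)\},\qquad\rho=\|f(w)\|_*/\|\hat x-w\|.$

The asymmetry $\alpha$ is finite when $w$ is in the relative interior of $\Omega$, and equals $1$ when $w$ is a center of symmetry. We will see that $\rho\ge1$, and that $\rho\le\sec\omega$ when $f(\hat x)=0$. Logarithms are to base 2.

We prove that for $w$ in the relative interior

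(1.4) $\quad\Lambda\le C_\omega\,(n\log2\alpha+\log\rho)^{1/2+\omega/\pi}\,\|\hat x-w\|,$

where $C_\omega$ depends only on $\omega$. Neither the number of faces of $\Omega$ nor its elongation enters the bound. Conversely, for every $n$-dimensional $\Omega$ and every interior $w$, some $f$ of angle at most $\omega$ with a zero in $\Omega$ has $\Lambda\ge\frac12n^{1/2+\omega/\pi}\|\hat x-w\|$. Thus, when the algorithm starts from a center of symmetry and finds a zero, its worst detour has order $n^{1/2+\omega/\pi}$ on every $n$-dimensional centrally symmetric polytope. For $\omega=0$ and $n\ge4$ we show that both logarithmic terms are also of the right order.

Section 2 contains two lemmas of linear algebra. In Section 3 we describe the path by expanding copies of $\Omega$ and obtain an estimate which is free of the dimension. In Section 4 we show that $O(n\log2\alpha)$ scales of the expansion dominate all the others, and deduce (1.4). Section 5 gives the lower bounds, and Section 6 collects consequences and limitations.

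## 2. Two Lemmas on Finite Sequences of Vectors

For a nonsingular matrix $T$, the substitution $x=w+Tx'$, $f'(x')=T^tf(w+Tx')$ preserves stationary points, the path, and all the quantities in (1.4). In Sections 2 to 4 we therefore assume

(2.1) $\quad w=0$ and $D+D^t=2I$.

Then $\|\cdot\|$ and $\|\cdot\|_*$ are the Euclidean norm and $c=f(w)$. We write

$$\theta=2\omega/\pi,\qquad\gamma=(1+\theta)/2,\qquad\kappa=\sec\omega,$$

and $C$ stands for constants depending only on $\omega$. Since $D-I$ is skew-symmetric of norm at most $\tan\omega$, we have $\|Du\|\le\kappa\|u\|$. In particular $\rho\le\kappa$ when $f(\hat x)=0$.

Extend the inner product bilinearly to complex vectors. For $u=p+\sqrt{-1}\,q$ we have

$$\bar u\cdot Du=\|p\|^2+\|q\|^2+\sqrt{-1}\,(p\cdot Dq-q\cdot Dp).$$

Hence, with or without (2.1), condition (1.2) is equivalent to

(2.2) $\quad|\arg(\bar u\cdot Du)|\le\omega$ for every complex $u\ne0$.

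We will also use the following estimate. For $0\le\beta\le1$ and $N\ge1$, the coefficient of $z^N$ in $(1-z)^{-1-\beta}$ is

(2.3) $\quad\prod_{k=1}^N(1+\beta/k)\le3N^\beta.$

The first lemma is the source of the exponent. Its proof uses a fractional difference as a multiplier, in the manner of Zames and Falb [15].

**Lemma 2.1.** Let $N\ge1$ and let $u_0,\dots,u_N\in R^n$ have norm at most $r$. Suppose that $b_{ij}=u_i\cdot D(u_j-u_i)\ge0$ whenever $i<j$. Then

$$\sum_{i=0}^{N-1}\Big(b_{i,i+1}+\tfrac14\|u_{i+1}-u_i\|^2\Big)\le\frac{3}{1-\theta}\,N^\theta r^2 .$$

*proof.* Let $\nu=1-\theta\in(0,1]$ and write $(1-z)^\nu=1-\sum_{k\ge1}a_kz^k$. Then $a_1=\nu$, $a_k\ge0$ and $\sum_k a_k=1$. The tail $\tau_k=\sum_{l>k}a_l$ is the coefficient of $z^k$ in $(1-z)^{-\theta}$, so $\tau_0+\dots+\tau_N\le3N^\theta$ by (2.3). Put $u_i=0$ for $i<0$ and for $i>N$, and let

$$Q=\sum_i\sum_{k\ge1}a_k\,u_i\cdot D(u_i-u_{i+k}).$$

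Separating the terms with $i+k>N$ from the others, we obtain

(2.4) $\quad Q=\sum_{i=0}^N\tau_{N-i}\|u_i\|^2-\sum_{0\le i<j\le N}a_{j-i}b_{ij}\le3N^\theta r^2-\nu\sum_{i=0}^{N-1}b_{i,i+1}.$

Now let $U(z)=\sum_iu_iz^{-i}$. Then $Q$ is the mean over the unit circle of $(1-z)^\nu\,\overline{U(z)}\cdot DU(z)$. Let $\xi=|\arg z|\in(0,\pi]$. We have $|\arg(1-z)|=(\pi-\xi)/2$ and $\omega+\nu\pi/2=\pi/2$. By (2.2) the argument of the integrand is therefore at most $\pi/2-\nu\xi/2$ in absolute value, and its real part is at least

$$|1-z|^\nu\sin(\nu\xi/2)\,\|U(z)\|^2\ \ge\ \frac\nu4\,|1-z|^2\,\|U(z)\|^2 .$$

Here we used $\sin(\nu\xi/2)\ge\nu\sin(\xi/2)=\nu|1-z|/2$ and $|1-z|^\nu\ge|1-z|/2$. Parseval's identity gives $Q\ge\frac\nu4\sum_i\|u_{i+1}-u_i\|^2$. Together with (2.4) this proves the lemma. //

The second lemma is the only place where the dimension enters the upper bound. It is a variant, with a trace in place of a determinant, of the potential argument used for the eluder dimension by Russo and Van Roy [10].

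**Lemma 2.2.** Let $e_1,\dots,e_m$ be unit vectors of $R^n$. Suppose that $g_1,\dots,g_m\in R^n$ satisfy

$$g_k\cdot e_k\ge1,\qquad\|g_k\|^2+\sum_{j<k}(g_k\cdot e_j)^2\le B\qquad(k=1,\dots,m).$$

Then $m\le2B^2n$.

*proof.* Let $M_k=I+\sum_{j<k}e_je_j^t$. Then $g_k\cdot M_kg_k\le B$, and the Cauchy–Schwarz inequality gives $1\le(g_k\cdot M_kg_k)(e_k\cdot M_k^{-1}e_k)$. Hence $\|M_k^{-1}e_k\|\ge e_k\cdot M_k^{-1}e_k\ge1/B$. We also have $e_k\cdot M_k^{-1}e_k\le1$. By the Sherman–Morrison formula,

$$\operatorname{tr}M_k^{-1}-\operatorname{tr}M_{k+1}^{-1}=\frac{\|M_k^{-1}e_k\|^2}{1+e_k\cdot M_k^{-1}e_k}\ge\frac1{2B^2}.$$

The traces are positive and the first one is $n$. //

## 3. Basic Properties of the Path

For $t\ge0$ let $x(t)$ be the unique stationary point of $f$ on $t\Omega$. These sets increase with $t$ because $0\in\Omega$, and we have $x(0)=w$ and $x(1)=\hat x$. Put

$$y(t)=-f(x(t)),\qquad\sigma(t)=\max\{z\cdot y(t):z\in\Omega\}\ge0 .$$

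Since $x(t)$ is stationary and $x(s)\in s\Omega$,

(3.1) $\quad x(t)\cdot y(t)=t\sigma(t)$ and $x(s)\cdot y(t)\le s\sigma(t)$ for all $s,t\ge0$.

When $\alpha$ is finite we also have $-x(s)\in\alpha s\Omega$, so that

(3.2) $\quad|x(s)\cdot y(t)|\le\alpha s\sigma(t)$ for all $s,t\ge0$.

Let $\Lambda(s,t)$ denote the length of the curve $x(\cdot)$ on $[s,t]$.

**Lemma 3.1.** The function $\sigma$ is nonincreasing, $x(\cdot)$ is continuous, and for $0\le s\le t$

(3.3) $\quad\Lambda(s,t)^2\le(t-s)(\sigma(s)-\sigma(t)),$

(3.4) $\quad x(s)\cdot(y(s)-y(t))\ge s(\sigma(s)-\sigma(t))\ge0,$

(3.5) $\quad\|x(s)\|\le\kappa\|x(t)\|,\qquad\|x(t)\|\le\|c\|,\qquad t\sigma(t)\le\|c\|^2 .$

*proof.* Since $y(s)-y(t)=D(x(t)-x(s))$, (3.1) gives

$$\|x(t)-x(s)\|^2=(x(t)-x(s))\cdot(y(s)-y(t))\le(t-s)(\sigma(s)-\sigma(t)).$$

Thus $\sigma$ is nonincreasing, and $x(\cdot)$ is continuous because $0\le\sigma\le\sigma(0)$. Applying this inequality to each interval of a partition of $[s,t]$ and using the Cauchy–Schwarz inequality, we obtain (3.3).

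Inequality (3.4) follows from (3.1). It implies $\|x(s)\|^2\le x(s)\cdot Dx(t)$, which gives the first part of (3.5). The other two parts follow from $0\le t\sigma(t)=-c\cdot x(t)-\|x(t)\|^2$. //

Taking $t=1$ in (3.5) shows that $\rho\ge1$.

We now recall the path of [14]. For a face $F$ of $\Omega$ with $w\notin F$, let $wF$ be the convex hull of $w$ and $F$, and let $F^*$ be the outer normal cone of $F$. The algorithm moves in the set of solutions of

(3.6) $\quad y+f(x)=0,\qquad(x,y)\in wF\times F^*$ for some such face $F$.

Under a regular value assumption, Theorem 3.2 of [14] states that this set contains a polygonal path $S$ from $(w,-f(w))$ to $(\hat x,-f(\hat x))$.

**Lemma 3.2.** The map $(x,y)\mapsto x$ takes $S$ bijectively onto $\{x(t):0\le t\le1\}$, and the length of this image is $\Lambda(0,1)$.

*proof.* A solution of (3.6) has $x=tz$ with $z\in F$ and $0\le t\le1$. Since $y\in F^*$, the point $x$ maximizes the linear function $y$ on $t\Omega$, and so $x=x(t)$. The map is injective because $y=-f(x)$.

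If $x(s)=x(t)$ with $s<t$, this point lies in $s\Omega$ and is stationary on $t\Omega$, so $x(\cdot)$ is constant on $[s,t]$. Hence $x(\cdot)$ traverses an arc from $w$ to $\hat x$ monotonically. The image of $S$ is a connected subset of this arc containing both ends, and is therefore the whole arc. //

From now on $\Lambda$ means $\Lambda(0,1)$. This definition needs no regular value assumption, and neither do our results.

**Theorem 3.3.** Let $D$ be positive definite of angle at most $\omega$, and let $w$ be any point of $\Omega$. If $0\le s_1\le t_1\le s_2\le\dots\le s_N\le t_N\le1$, then

(3.7) $\quad\sum_{i=1}^N\|x(t_i)-x(s_i)\|\le CN^\gamma\|\hat x-w\|,$

(3.8) $\quad\sum_{i=1}^N\big(s_i(\sigma(s_i)-\sigma(t_i))\big)^{1/2}\le CN^\gamma\|\hat x-w\|.$

*proof.* By (3.4) and (3.5), Lemma 2.1 applies to the sequence $x(s_1),x(t_1),\dots,x(s_N),x(t_N)$ with $r=\kappa\|\hat x\|$. Using (3.4) once more, we see that in each of the two sums the squares of the terms add up to at most $CN^\theta\|\hat x\|^2$. The Cauchy–Schwarz inequality completes the proof. //

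By (3.7), any $N$ segments of the path have total length at most $CN^\gamma\|\hat x-w\|$, in every dimension. Our next task is to replace the number of segments by a quantity of the order of the dimension.

## 4. The Upper Bound

In this section $\alpha$ is finite. For every integer $k$, positive values included, let $x_k,y_k,\sigma_k$ be the values of $x,y,\sigma$ at $t=2^k$, and put

$$\ell_k=\big(2^k(\sigma_k-\sigma_{k+1})\big)^{1/2}.$$

By (3.5), $\sigma_k$ tends to $0$ as $k\to\infty$. Lemma 3.1 therefore gives

(4.1) $\quad\Lambda(2^k,2^{k+1})\le\ell_k\le\|c\|,\qquad\sigma_k=\sum_{i\ge k}2^{-i}\ell_i^2 .$

We call $k$ a *peak* if

(4.2) $\quad\ell_k>0$ and $\ell_i\le2^{|i-k|/4}\ell_k$ for all integers $i$.

The peaks are the points where the sequence touches its frequency envelope in the sense of Tao [12].

**Lemma 4.1.** For each $j$ with $\ell_j>0$ there is a peak $k$ such that $\ell_j\le2^{-|j-k|/4}\ell_k$.

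*proof.* Since the sequence is bounded, some $k$ maximizes $2^{-|j-k|/4}\ell_k$. The maximum is at least $\ell_j$. For every $i$ we have $\ell_i\le2^{(|j-i|-|j-k|)/4}\ell_k\le2^{|i-k|/4}\ell_k$, so $k$ is a peak. //

Let $h=\lceil\log\alpha\rceil+4$, so that $16\alpha\le2^h$, and put $d_k=x_k-x_{k-h}$. The next lemma says that the path makes a definite move before each peak, and that the moves at distant peaks are almost conjugate with respect to $D$.

**Lemma 4.2.** If $k$ is a peak, then

(4.3) $\quad\|d_k\|\ge\ell_k/(2\kappa).$

If $j<k$ are peaks, then

(4.4) $\quad|d_j\cdot Dd_k|\le2^{5h/2-3(k-j)/4}\,\ell_j\ell_k .$

*proof.* For a peak $k$ and an integer $q\ge0$, (4.1) and (4.2) give

(4.5) $\quad\sigma_{k-q}\le\sum_{m\ge0}2^{-(k-q+m)}\,2^{(q+m)/2}\,\ell_k^2\le4\cdot2^{3q/2-k}\ell_k^2 .$

By (3.4) we have $x_k\cdot(y_k-y_{k+1})\ge\ell_k^2$. By (3.2), and by (4.5) with $q=0$,

$$|x_{k-h}\cdot(y_k-y_{k+1})|\le2\alpha\,2^{k-h}\sigma_k\le8\alpha\,2^{-h}\ell_k^2\le\ell_k^2/2 .$$

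Hence $d_k\cdot(y_k-y_{k+1})\ge\ell_k^2/2$. Since $\|y_k-y_{k+1}\|\le\kappa\|x_{k+1}-x_k\|\le\kappa\ell_k$, we obtain (4.3).

Next, $d_j\cdot Dd_k=(x_j-x_{j-h})\cdot(y_{k-h}-y_k)$. By (3.2) each of the four resulting products is at most $\alpha2^j\sigma_{k-h}$ in absolute value. Using (4.5) with $q=h$, we get

$$|d_j\cdot Dd_k|\le16\alpha\,2^{3h/2+j-k}\ell_k^2\le2^{5h/2+j-k}\ell_k^2 .$$

Since $j$ is a peak, $\ell_k\le2^{(k-j)/4}\ell_j$, and (4.4) follows. //

**Lemma 4.3.** There are at most $72\kappa^8nh$ peaks.

*proof.* Consider finitely many peaks in one residue class modulo $4h$, in increasing order. For each of them put $e_k=d_k/\|d_k\|$ and $g_k=De_k$. Then $g_k\cdot e_k=1$ and $\|g_k\|\le\kappa$. Let $j$ and $k$ be two of these peaks with $k-j=4hm$ and $m\ge1$. By Lemma 4.2 and $h\ge4$,

$$|g_k\cdot e_j|\le4\kappa^2\,2^{5h/2-3hm}\le4\kappa^2\,2^{-hm/2}\le4\kappa^2\,4^{-m}.$$

The squares of these bounds add up to $16\kappa^4/15$. Thus Lemma 2.2 applies with $B=3\kappa^4$, and each of the $4h$ classes contains at most $18\kappa^8n$ peaks. //

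The main theorem now follows from these lemmas and Theorem 3.3.

**Theorem 4.4.** Let $D$ be positive definite of angle at most $\omega<\pi/2$, and let $w\ne\hat x$ lie in the relative interior of $\Omega$. Then, with $C$ depending only on $\omega$,

(4.6) $\quad\Lambda\le C\,(n\log2\alpha+\log\rho)^{1/2+\omega/\pi}\,\|\hat x-w\|,$

(4.7) $\quad\Lambda\le C\,(n\log2\alpha)^{1/2+\omega/\pi}\,\|f(w)\|_* .$

*proof.* By (3.3) and (4.1), $\Lambda\le\sum_{j<0}\ell_j$. Let $q=\lceil4\log\rho\rceil$ and let $P$ be the set of negative peaks. To each $j<-q$ with $\ell_j>0$ assign a peak $k$ by Lemma 4.1. We split the sum into three parts.

The terms with $-q\le j<0$ contribute at most $Cq^\gamma\|\hat x\|$ by (3.8).

The terms assigned to a peak in $P$ contribute at most

$$\sum_{k\in P}\ell_k\sum_j2^{-|j-k|/4}\le12\sum_{k\in P}\ell_k\le C|P|^\gamma\|\hat x\|,$$

again by (3.8).

A term assigned to a peak $k\ge0$ satisfies $\ell_j\le2^{j/4}\|c\|$ by (4.1). These terms contribute at most $6\cdot2^{-q/4}\|c\|\le6\|c\|/\rho=6\|\hat x\|$.

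Since $|P|\le Cn\log2\alpha$ by Lemma 4.3, we obtain (4.6). Finally $n\log2\alpha+\log\rho\le2\rho\,n\log2\alpha$ and $\gamma<1$, so (4.6) implies (4.7). //

## 5. Long Paths

We first show that the power of $n$ cannot be lowered on any polytope. Here we do not assume (2.1). The matrix below comes from a power weight on the circle, as does Babenko's conditional basis of Hilbert space [2].

**Theorem 5.1.** Let $\Omega$ be an $n$-dimensional polytope, $w$ an interior point and $0\le\omega<\pi/2$. There is an affine function $f$, whose matrix is positive definite of angle at most $\omega$, such that $f(\hat x)=0$, $\hat x\ne w$ and

$$\Lambda\ge\tfrac12\,n^{1/2+\omega/\pi}\,\|\hat x-w\| .$$

*proof.* Let $w=0$. By the invariance noted in Section 2, it suffices to find $f$ for the polytope $\Omega'=\operatorname{diag}(M^n,\dots,M^2,M)\,\Omega$ with some $M>1$.

Write $(1-z)^\theta=\sum_{k\ge0}\delta_kz^k$, and let $D$ be the lower triangular matrix with $D_{ij}=\delta_{i-j}$ for $i\ge j$. For a complex vector $u\ne0$, the number $\bar u\cdot Du$ is the mean over the unit circle of $(1-z)^\theta|\sum_ju_jz^j|^2$. Since $|\arg(1-z)^\theta|\le\omega$, the matrix $D$ is positive definite and satisfies (2.2).

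Let $p^k$ be the vector whose first $k$ coordinates are $1$ and whose others are $0$, and let $f(x)=D(x-p^n)$. The diagonal entries of $D$ are $1$, so $\|p^k-p^{k-1}\|=1$. The number $\|p^n\|^2=\sum_{k<n}(n-k)\delta_k$ is the coefficient of $z^{n-1}$ in $(1-z)^{\theta-2}$. By (2.3),

(5.1) $\quad\|p^n\|^2\le3n^{1-\theta}.$

For $k=1,\dots,n$ let $t_k=M^{k-n-1/2}<1$. The polytope $t_k\Omega'$ arises from $\Omega$ by multiplying coordinate $i$ by $M^{k-i+1/2}$. For large $M$ it contains $p^k$, and in particular $\hat x=p^n$. The coordinates $i>k$ of its points are $O(M^{-1/2})$, while the first $k$ coordinates of $f(p^k)$ vanish because $D$ is lower triangular. Since $f(x(t_k))\cdot(x(t_k)-p^k)\le0$, we get

$$\|x(t_k)-p^k\|^2\le-f(p^k)\cdot(x(t_k)-p^k)=O(M^{-1/2}).$$

Hence $\Lambda\ge n-o(1)$ as $M\to\infty$. By (5.1) and $\sqrt3<2$, any sufficiently large $M$ will do. //

The logarithms in (4.6) come from a zigzag in three dimensions. Small oscillations also underlie the infinite Tikhonov paths of [13] and [3]. Here we need to know how much length a given asymmetry allows.

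**Lemma 5.2.** For each integer $N\ge2$ there are a polytope $K_N\subseteq R^3$ with $0$ in its interior and a point $p$ with $\|p\|\le3$ such that, for $f(x)=x-p$ and $w=0$,

(5.2) $\quad-K_N\subseteq16^{2N}K_N$, and $\|z\|\le16^N$ for all $z\in K_N$,

(5.3) $\quad\Lambda(16^{1-N},1)\ge\sqrt N/4$.

*proof.* Let $\eta=1/(16N)$, $b=(\sqrt{1+2\eta},0,0)$ and $p=2b$. For $j=1,\dots,N$ put

$$v^j=\big(\sin8j\eta,\ \cos8j\eta,\ (-1)^j\sqrt\eta\big),\qquad x^j=b+v^j,\qquad y^j=b-v^j=-f(x^j).$$

Since $\|v^j\|^2=1+\eta$, we have

$$x^i\cdot y^j=\eta+b\cdot(v^i-v^j)+\tfrac12\|v^i-v^j\|^2 .$$

Let $m=|i-j|\ge1$. The angles $8j\eta$ lie in $(0,1/2]$ and $\cos(1/2)>7/8$. Hence $b\cdot(v^i-v^j)$ has the sign of $i-j$, and its absolute value lies between $7m\eta$ and $9m\eta$. The other two terms have a positive sum which is at most $\eta+\frac12(8m\eta)^2+2\eta\le5m\eta$. Therefore

(5.4) $\quad x^j\cdot y^j=\eta,\qquad x^i\cdot y^j<0\ \text{ if } i<j,\qquad|x^i\cdot y^j|\le16^{|i-j|}\eta .$

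Put $t_j=16^{j-N}$ and $z^j=x^j/t_j$. By (5.4), for all $i$ and $j$,

$$z^i\cdot y^j\le z^j\cdot y^j=\eta/t_j,\qquad|z^i\cdot y^j|\le16^{2N}\eta/t_j .$$

Let $K_N$ be the convex hull of the points $z^i$, the points $-16^{-2N}z^i$, and a cube centered at $0$. If the cube is small enough, $z^j$ maximizes the linear function $y^j$ on $K_N$ for every $j$. Moreover (5.2) holds, since $\|z^i\|\le3\cdot16^{N-1}$. Thus $x(t_j)=x^j$, and the third coordinate alone travels a distance of at least $2(N-1)\sqrt\eta\ge\sqrt N/4$. //

**Theorem 5.3.** There is an absolute constant $c_0>0$ with the following property. For all $n\ge4$, $a\ge1$ and $r\ge1$ there is a problem on an $n$-dimensional polytope, with $D$ symmetric positive definite and an interior starting point $w\ne\hat x$, such that $\alpha\le a$, $\rho\le r$ and

$$\Lambda\ge c_0\,(n\log2a+\log r)^{1/2}\,\|\hat x-w\| .$$

*proof.* It suffices to attain each of the ratios $\sqrt n$, $\sqrt{n\log a}$ and $\sqrt{\log r}$ separately, up to a constant factor. Theorem 5.1, with $\omega=0$ and a cube centered at $w$, gives the first ratio with $\alpha=\rho=1$. We may therefore assume $a\ge2^{16}$ for the second and $r\ge2^{12}$ for the third. In both cases we take $w=0$ and $D=I$.

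For the second ratio let $N=\lfloor(\log a)/8\rfloor$ and $m=\lfloor n/3\rfloor$. Choose $M\ge1$ with $p\in MK_N$, and put

$$\Omega=\prod_{l=0}^{m-1}\big(16^{lN}MK_N\big)\times[-1,1]^{n-3m},\qquad f(x)=x-(p,\dots,p,0).$$

Then $\alpha\le a$ by (5.2). The zero of $f$ lies in $\Omega$, so $\rho=1$ and $\|\hat x\|\le3\sqrt m$. The problem on $t\Omega$ separates into its factors. By (5.3), factor $l$ travels at least $\sqrt N/4$ while $16^{lN}Mt$ runs through $[16^{1-N},1]$. These ranges of $t$ are disjoint subintervals of $[0,1]$. Hence $\Lambda\ge m\sqrt N/4\ge\sqrt{mN}\,\|\hat x\|/12$.

For the third ratio let $N=\lfloor(\log r)/4\rfloor-1$ and $H=1+3\cdot16^N$. Let $K\subseteq R^4$ be the convex hull of $K_N\times\{1\}$ and $(-K_N)\times\{-1\}$, and put

$$\Omega=K\times[-1,1]^{n-4},\qquad f(x)=x-(p,H,0).$$

Then $\alpha=1$. Let $u(t)$ be the path of Lemma 5.2. It is the projection of $p$ on $tK_N$, so $\|p-u(t)\|\le3$. For $0\le t\le1$ the linear function $(p-u(t),H-t)$ is nonpositive on $(-K_N)\times\{-1\}$ by (5.2), and it is positive at $(0,1)$. Its maximum on $K$ is thus attained on $K_N\times\{1\}$, and it follows that $x(t)=(u(t),t,0)$. Consequently $1\le\|\hat x\|\le4$, $\rho\le H+3\le16^{N+1}\le r$, and $\Lambda\ge\sqrt N/4\ge\sqrt N\,\|\hat x\|/16$. //

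## 6. Remarks

(i) A starting point of small asymmetry always exists. Let $\Omega$ be $n$-dimensional with centroid $0$. Minkowski's classical inclusion $-\Omega\subseteq n\Omega$ gives $\alpha\le n$ at the centroid. If $w\in s\Omega$ with $s<1$, then $\Omega-w\supseteq(1-s)\Omega$ and $w-\Omega\subseteq(n+1)\Omega$, so $\alpha\le(n+1)/(1-s)$. A uniformly random point of $\Omega$ lies in $s\Omega$ with probability $s^n$. Take $s=1-\delta/n$ with $0<\delta<1$. Then, with probability at least $1-\delta$, a random start satisfies

$$\Lambda\le C\,(n\log(2n/\delta))^{\gamma}\,\|f(w)\|_*$$

simultaneously for all $f$ with $D$ positive definite of angle at most $\omega$.

(ii) The proofs of Theorems 3.3 and 4.4 use only that $\Omega$ is compact and convex. This has a consequence for regularization. Let $X$ be any matrix, $\varphi$ any norm, and $\beta(t)$ a minimizer of $\frac12\|b-X\beta\|^2+t\varphi(\beta)$, where $\|\cdot\|$ is Euclidean. Then the curve of fitted values $X\beta(t)$, $t>0$, has length at most

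$$C\sqrt{\operatorname{rank}X}\;\|b\|$$

with an absolute constant $C$. Indeed, let $p$ be the projection of $b$ on the range of $X$, and let $K$ be the dual unit ball of the quotient norm induced by $\varphi$ on that range. By Moreau's decomposition, $p-X\beta(t)$ is the projection of $p$ on $tK$. Apply (4.7) to $\Omega=TK$, for which $\alpha=1$, and let $T\to\infty$. So the infinite lengths of [13] and [3] do not occur for the fitted values of least squares with a norm penalty.

(iii) The curve $x(t)$ is also defined for nonlinear $f$, the setting of the simplicial algorithm of Talman and Yamamoto [11]. Suppose that, in the Euclidean norm, $f$ is $\kappa$-Lipschitz and $(f(u)-f(v))\cdot(u-v)\ge\|u-v\|^2$. Lemma 3.1 and Lemmas 4.1 to 4.3 remain valid with $c=f(0)$, provided $Dd_k$ is read as $y_{k-h}-y_k$. By (3.4) and (3.5), $\ell_k^2\le2\kappa^3\|\hat x\|^2$ for $k<0$. Using this in place of (3.8), we obtain (4.6) with exponent $1$ and a constant depending on $\kappa$.

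If moreover $f=\nabla\psi$, put $G(x)=x\cdot f(x)-\psi(x)+\psi(0)$. Convexity gives $0\le G(x)\le\kappa\|x\|^2$ and

$$\ell_k^2\le x_k\cdot(y_k-y_{k+1})\le G(x_{k+1})-G(x_k).$$

Hence $\sum_{k<0}\ell_k^2\le\kappa\|\hat x\|^2$, and the exponent becomes $1/2$.

(iv) By (3.7), at most $C\varepsilon^{-2\pi/(\pi-2\omega)}$ segments of the path are longer than $\varepsilon\|\hat x-w\|$. This holds in every dimension and also for $w$ on the boundary. The limit in Theorem 5.1 is a sequence of Galerkin solutions on nested subspaces. For such sequences an estimate of this kind, with some finite exponent, already follows from the theorem of Gurarii and Gurarii [7] on bases in uniformly convex spaces.

(v) Our bounds concern length and do not limit the total number of iterations. They hold for Euclidean lengths in the original coordinates after multiplying (4.6) by the square root of the condition number of $D+D^t$. For $\omega>0$ we have proved that the power of $n$ is exact, but we have not determined the best powers of $\log\alpha$ and $\log\rho$, or the best constant as $\omega$ approaches $\pi/2$.
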